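\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\unk}{S^{?}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tg}{\mathsf{f}}
\newcommand{\sk}{\mathsf{z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\arraystretch}{1.25}

\title{Sound Value Iteration for Simple Stochastic Games:\\
Two Counterexamples, a Repair, and a Short Proof}
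\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sound value iteration (SVI) approximates reachability probabilities with a
guaranteed error. Azeem, K\v{r}et\'insk\'y and Weininger extended it to
stochastic games with end components, and their main theorem states that the
extension terminates with an $\eps$-accurate result. We show that this theorem
is false as printed: the algorithm can run forever and, with bounds updated on
the schedule of the original SVI, it can return a wrong answer. We then make two
local changes, one to the test that triggers a delay and one to the decision
values. For the repaired algorithm, in exact arithmetic, we prove correctness
and termination on all finite turn-based stochastic games and for every
$\eps>0$, with an explicit bound on the number of iterations. The proof rests on
two short, independent inductions. On games without end components it also
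covers their basic algorithm unchanged.
\end{abstract}

\section{Introduction}

\para{Value iteration} is the standard way to approximate reachability values in
Markov decision processes (MDP) and stochastic games (SG)~\cite{Con92,CH08}. To
know when to stop, one needs upper bounds as well as lower bounds. The obstacle
is \emph{end components} (ECs), sets of states in which a play can remain
forever. In MDP they can be collapsed~\cite{BCC14,HM18}. In SG they can be
handled by deflating~\cite{KKKW18} or by widest paths~\cite{PTH25}.

\emph{Sound value iteration} (SVI), due to Quatmann and Katoen~\cite{QK18},
stores two numbers per state: the probability $\reach$ of having arrived at the
target and the probability $\stay$ of being still undecided. With global bounds
$l$ and $u$ on the undecided values, it encloses the value in the interval
\[
  [\,\reach+l\cdot\stay,\ \reach+u\cdot\stay\,].
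\]
Azeem, K\v{r}et\'insk\'y and Weininger~\cite{AKW} extend SVI to SG with ECs by
two devices. Maximizer is forced to take recursively computed \emph{best exits},
and a Maximizer state is \emph{delayed}, keeping its old numbers, if an update
would raise its upper estimate. Their main theorem~\cite[Theorem~4.12]{AKW}
states that this algorithm terminates on every SG and returns the value up to
any given $\eps>0$.

That statement is false for the algorithm as printed, so we cannot prove it
verbatim. We prove the same conclusion, for the same class of games, after two
local changes to the algorithm.

\para{Our contribution} has three parts.
\begin{itemize}
\item We give two counterexamples, each with three undecided states. On the
first, the algorithm never stops. On the second, it stops with an error larger
than $\eps$. Only the second depends on the indexing conventions in
Remark~\ref{rem:reading}.
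\item We repair the algorithm. A state is delayed when its \emph{staying
probability} would rise, and the safeguard on the bound $u$ also compares
\emph{competing exits} of an EC. Neither change suffices alone.
\item We give a short proof that the repaired algorithm is correct and
terminates (Theorem~\ref{thm:main}). For $\eps<1$ it needs at most
$n\lceil p^{-n}\ln(1/\eps)\rceil$ iterations, where $n$ is the number of
undecided states and $p$ is the least positive transition probability.
\end{itemize}

\para{Why the proof is short.}
For correctness, \cite{AKW} argues through the optimality of history-dependent
strategies and a separate analysis of the global bounds. We instead evaluate all
upper estimates of a run at one fixed number, and a single induction gives the
local and the global bound together. For termination, \cite{AKW} argues that the
upper estimates are monotone, that their limit is a fixpoint, that this fixpoint
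is the value, and finally that $\stay$ vanishes. The third step is a maximal-gap
argument of the kind used in~\cite{KKKW18,PTH25}. With the new delay test, one
can show directly that $\stay$ decays geometrically, without mentioning the
value or the estimates.

\para{What is borrowed.}
Recursive best exits and the idea of delaying come from~\cite{AKW}. Decision
values, and the use of a state of extremal value to justify the global bounds,
come from~\cite{QK18}. The bound on an EC by its best exit is
from~\cite{KKKW18}. Our decay estimate adapts the classical layering argument
that Haddad and Monmege~\cite{HM18} use for MDP whose ECs have been removed. We
prove everything we need except the least-fixpoint characterization of the
value.

Section~\ref{sec:prelim} fixes notation and recalls the algorithm.
Section~\ref{sec:fail} gives the counterexamples, Section~\ref{sec:repair}
contains the repair and its proof, and Section~\ref{sec:conc} concludes.

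\section{Preliminaries}\label{sec:prelim}

\subsection{Games and end components}

\begin{definition}[Stochastic game~\cite{Con92}]
An SG consists of a finite set $S$ of states, each owned by Maximizer or by
Minimizer, a finite nonempty set of actions at each state, a distribution
$\delta(s,a,\cdot)$ on $S$ for each state $s$ and action $a$ at $s$, and a set
$F\subseteq S$ of absorbing targets.
\end{definition}

We call $x=(s,a)$ a \emph{move at $s$} and write
$g(x)=\sum_{s'}\delta(s,a,s')\,g(s')$ for $g\colon S\to\mathbb R$. Functions are
compared pointwise. The \emph{value} $V(s)$ is the probability of reaching $F$
from $s$ when both players play optimally. The Bellman operator $\B$ on
$[0,1]^S$ is given by $\B g=1$ on $F$; at any other state $s$, $\B g(s)$ is the
maximum or minimum of $g(x)$ over the moves at $s$, according to the owner
of~$s$. It is standard that $V$ is the least fixpoint of this monotone operator
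(see~\cite{CH08}). By the Knaster--Tarski theorem,
\begin{equation}\label{eq:lfp}
  \B W\le W \quad\Longrightarrow\quad V\le W \qquad (W\in[0,1]^S).
\end{equation}

A move \emph{leaves} $X\subseteq S$ if it leads outside $X$ with positive
probability. An \emph{exit} of $X$ is a move at a Maximizer state of $X$ that
leaves $X$.

\begin{definition}[End component]
A nonempty set $M\subseteq S$ is an EC if each of its states has a move that
does not leave $M$, and these moves together make $M$ strongly connected. A
\emph{trap} is an EC that is disjoint from $F$ and has no exit.
\end{definition}

The union of two intersecting ECs is an EC. Hence the maximal ECs contained in a
set $X$, called the \emph{MECs of $X$}, are pairwise disjoint. The next fact is
the basis of deflating~\cite{KKKW18}.

\begin{lemma}\label{lem:exit}
Let $M$ be an EC disjoint from $F$, and let $v$ be the largest $V(x)$ over the
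exits $x$ of $M$, with $v=0$ if there is none. Then $V\le v$ on $M$.
\end{lemma}

\begin{proof}
Let $W=\min(V,v)$ on $M$ and $W=V$ elsewhere. Then $\B W\le\B V=V$. A move $x$
that does not leave $M$ has $W(x)\le v$, and an exit has $W(x)\le V(x)\le v$.
Every move at a Maximizer state of $M$ is of one of these two kinds, and every
Minimizer state of $M$ has a move of the first kind. So $\B W\le v$ on $M$.
Thus $\B W\le W$, and \eqref{eq:lfp} gives $V\le W$.
\end{proof}

Let $Z$ consist of the states that have no path to $F$ or lie in a trap. By
Lemma~\ref{lem:exit}, $V=0$ on $Z$. The \emph{undecided} states are
$\unk=S\setminus(F\cup Z)$, and every EC inside $\unk$ has an exit. We assume
$\unk\neq\emptyset$, as otherwise there is nothing to compute.

\subsection{Sound value iteration with best exits and delays}\label{sec:alg}

We recall the algorithm of~\cite{AKW}. All arithmetic is exact. The pair
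$(\reach^k(s),\stay^k(s))$ equals $(1,0)$ on $F$ and $(0,0)$ on $Z$ for all $k$,
and starts as $(0,1)$ on $\unk$. The global bounds start as $l_0=0$ and $u_0=1$,
and their safeguards as $d^l_0=+\infty$ and $d^u_0=-\infty$. For
$c\in\mathbb R$, define the \emph{estimate}
\[
  E_k^c=\reach^k+c\cdot\stay^k .
\]
Iteration $k=0,1,2,\dots$ consists of six steps.

\begin{enumerate}
\item \textsc{Best exits.} Visit each MEC of $\unk$. To \emph{visit} an EC $M$,
find its \emph{best exits}, those maximizing $E_k^{u_k}$. Call their states
\emph{selected in $M$}, delete these states from $M$, and visit each MEC of the
remainder. The visited ECs containing a given state form a chain, which ends if
the state is selected. So a state is selected in at most one EC.

\item \textsc{Proposals.} Each $s\in\unk$ proposes a move $x_k(s)$ at $s$, with
ties broken arbitrarily. A state selected in $M$ proposes a best exit of $M$.
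Any other Maximizer state maximizes $E_k^{u_k}$. A Minimizer state minimizes
$E_k^{l_k}$.

\item \textsc{Update.} A state $s\in\unk$ is \emph{delayed} if
\begin{equation}\label{eq:olddelay}
  s\text{ belongs to Maximizer and }E_k^{u_k}(x_k(s))>E_k^{u_k}(s).
\end{equation}
A delayed state keeps its pair. Every other $s\in\unk$ receives
\[
  \reach^{k+1}(s)=\reach^k(x_k(s)),\qquad \stay^{k+1}(s)=\stay^k(x_k(s)).
\]

\item \textsc{Decision values.} For moves $x,x'$ with $\stay^k(x)>\stay^k(x')$,
the \emph{decision value}
\[
  \dec_k(x,x')=\frac{\reach^k(x')-\reach^k(x)}{\stay^k(x)-\stay^k(x')}
\]
is the number $c$ at which $E_k^c(x)=E_k^c(x')$. Each $s\in\unk$ \emph{records}
$\dec_k(x_k(s),x')$ for all moves $x'$ at $s$ for which it is defined. Then
$d^u_{k+1}$ is the maximum of $d^u_k$ and the values recorded by Maximizer
states, and $d^l_{k+1}$ is the minimum of $d^l_k$ and the values recorded by
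Minimizer states.

\item \textsc{Bounds.} If no state was delayed and $\stay^{k+1}<1$ on $\unk$,
put $\rho(s)=\reach^{k+1}(s)/(1-\stay^{k+1}(s))$ and
\begin{equation}\label{eq:bounds}
\begin{aligned}
  u_{k+1}&=\min\Bigl(u_k,\ \max\bigl(d^u_{k+1},\ \max_{s\in\unk}\rho(s)\bigr)\Bigr),\\
  l_{k+1}&=\max\Bigl(l_k,\ \min\bigl(d^l_{k+1},\ \min_{s\in\unk}\rho(s)\bigr)\Bigr).
\end{aligned}
\end{equation}
Otherwise keep both bounds.

\item \textsc{Stopping.} If $\stay^{k+1}(s)\,(u_{k+1}-l_{k+1})<2\eps$ for all
$s\in\unk$, return
\[
  V'=\reach^{k+1}+\tfrac12(l_{k+1}+u_{k+1})\cdot\stay^{k+1}.
\]
\end{enumerate}

\begin{remark}\label{rem:reading}
This is Algorithm~1 of~\cite{AKW} with Equations (4.1)--(4.6) of that paper,
under the following conventions. Traps are moved to $Z$ at the outset, whereas
\cite{AKW} moves them when Step~1 meets them; our counterexamples have no trap
other than the sink. The indices in Steps~4 and~5 follow~\cite{QK18}
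and~\cite[Example~3.2]{AKW}: a decision value is computed from the same vectors
as the proposal it protects, and the test $\stay<1$ concerns the vector in the
denominator of~$\rho$.
\end{remark}

\section{Why the printed algorithm fails}\label{sec:fail}

In both examples, $\tg$ is the target, $\sk$ is an absorbing sink, and
$\unk=\{s,t,q\}$. The tables list the pairs $(\reach^k,\stay^k)$. No ties occur.
The examples concern the printed algorithm; we make no claim about its
implementation.

\subsection{A delay can last forever}

\begin{example}\label{ex:loop}
Let Minimizer own $t$ and Maximizer own $s$ and $q$. The moves are
\[
  s\longrightarrow t,\qquad
  t\xrightarrow{\ a\ }\tfrac14\tg+\tfrac34 s,\qquad
  t\xrightarrow{\ b\ }\tfrac12 q+\tfrac12\sk,\qquad
  q\longrightarrow\tg .
\]
There is no EC inside $\unk$. We claim that $l_k=0$ and $u_k=1$ throughout, and
that the run is
\[
\begin{array}{c|ccc}
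 k & s & t & q\\ \hline
 0 & (0,1) & (0,1) & (0,1)\\
 1 & (0,1) & (0,\frac12) & (1,0)\\
 2 & (0,\frac12) & (\frac14,\frac34) & (1,0)\\
 \ge3 & (0,\frac12) & (\frac14,\frac38) & (1,0)
\end{array}
\]
This follows by induction on $k$. Whenever \eqref{eq:bounds} is applied,
$\rho(s)=0$ and $\rho(q)=1$, so the bounds do not move, whatever the decision
values are. Minimizer therefore compares $\reach^k(t,a)=\frac14$ with
$\reach^k(t,b)$, which is $0$ for $k=0$ and $\frac12$ afterwards. So $t$
proposes $b$ once and then always $a$. The proposal of $s$ has upper estimate
$1$ in iteration~$2$ and $\frac58$ in all later iterations. Both exceed
$E_k^1(s)=\frac12$, so $s$ is delayed from iteration~$2$ on.

Hence $\stay^k(s)(u_k-l_k)\ge\frac12$ for all $k$, and \emph{the algorithm does
not terminate for any $\eps\le\frac14$}.
\end{example}

The upper estimate of $t$ rises from $\frac12$ to $1$, because Minimizer chooses
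by the lower estimate. This contradicts the monotonicity claimed
in~\cite[Lemma~4.10]{AKW}. Restricting delays to states in ECs would not help:
if we add a self-loop at $s$, the move to $t$ becomes the only exit of the EC
$\{s\}$, and the table is unchanged.

\subsection{A best exit can be overtaken}

\begin{example}\label{ex:wrong}
Let Maximizer own all states. The moves are
\begin{gather*}
  s\xrightarrow{\ a\ }t,\qquad
  s\xrightarrow{\ b\ }\tfrac12 q+\tfrac14\tg+\tfrac14\sk,\qquad
  t\xrightarrow{\ a\ }s,\qquad
  t\xrightarrow{\ b\ }\tfrac12\tg+\tfrac12\sk,\\
  q\longrightarrow\tfrac12 q+\tfrac18\tg+\tfrac38\sk .
\end{gather*}
Then $V(q)=\frac14$ and $V(s)=V(t)=\frac12$. The only EC inside $\unk$ is
$\{s,t\}$. The run begins
\[
\begin{array}{c|ccc|c}
 k & s & t & q & [l_k,u_k]\\ \hline
 0 & (0,1) & (0,1) & (0,1) & [0,1]\\
 1 & (\frac14,\frac12) & (0,1) & (\frac18,\frac12) & [0,1]\\
 2 & (\frac5{16},\frac14) & (\frac14,\frac12) & (\frac3{16},\frac14)
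   & [\frac14,\frac12]
\end{array}
\]
Indeed, in iterations $0$ and $1$ the exit $(s,b)$ has upper estimates $\frac34$
and $\frac9{16}$, against $\frac12$ for $(t,b)$. So $s$ is selected and proposes
$b$. The state $t$ proposes $a$, with upper estimates $1$ and $\frac34$. No
state is delayed. Both times $t$ records the decision value $\frac12$, while $s$
records nothing because $\stay^k(s,a)=1$. The bounds are first updated in
iteration~$1$, with $\rho(s)=\frac5{12}$, $\rho(t)=\frac12$ and
$\rho(q)=\frac14$.

Take $\eps=\frac1{12}$. The largest interval now has length $\frac18<2\eps$, so
the algorithm stops and returns
$V'(s)=\frac5{16}+\frac38\cdot\frac14=\frac{13}{32}$. \emph{The error is
$\frac3{32}>\eps$.}
\end{example}

Here $E_2^{u_2}(s)=\frac7{16}<V(s)$, contrary to~\cite[Theorem~4.7]{AKW}. In
iteration~$1$, the exit $(s,b)$ is best only for $u\ge\frac34$. No decision
value records this, because the competing exit belongs to another state.

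\section{Repairing sound value iteration}\label{sec:repair}

\subsection{The two changes}

Fix a set $D\subseteq\unk$ that contains every Maximizer state lying in an EC
inside $\unk$. One may take all Maximizer states of $\unk$, as
in~\eqref{eq:olddelay}. The \emph{repaired algorithm} is that of
Section~\ref{sec:alg} with the following changes.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{(R1)} In Step~3, $s$ is delayed if and only if $s\in D$ and
$\stay^k(x_k(s))>\stay^k(s)$.

\smallskip
\textbf{(R2)} In Step~4, a state $s$ selected in $M$ also records
$\dec_k(x_k(s),x')$ for every exit $x'$ of $M$ for which it is defined.
\end{minipage}}
\end{center}

Neither change suffices alone. Example~\ref{ex:loop} does not depend on the
decision values, so it survives (R2). In Example~\ref{ex:wrong} no staying
probability rises, so it survives (R1).

From now on we consider the repaired algorithm. We ignore Step~6 in the lemmas,
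so that all sequences are infinite. By construction, $0\le\stay^k\le1$, the
sequence $(u_k)$ is non-increasing, and $(l_k)$ is non-decreasing. Put
$u_*=\inf_k u_k$ and $l_*=\sup_k l_k$.

\subsection{Correctness of the bounds}

Let the set $R_k(s)$ of \emph{rivals} consist of all exits of $M$ if $s$ is
selected in $M$ in iteration $k$, and of all moves at $s$ otherwise. Each
proposal is optimal among its rivals when it is made. The decision values keep
it optimal for the rest of the run.

\begin{lemma}\label{lem:stable}
Let $s\in\unk$. If Maximizer owns $s$ and $u_*\le c\le u_k$, then $x_k(s)$
maximizes $E_k^c$ over $R_k(s)$. If Minimizer owns $s$ and $l_k\le c\le l_*$,
then $x_k(s)$ minimizes $E_k^c$ over $R_k(s)$.
\end{lemma}

\begin{proof}
Fix $x'\in R_k(s)$ and consider the affine function
$h(c)=E_k^c(x_k(s))-E_k^c(x')$. If its slope is positive, then its zero is
$d=\dec_k(x_k(s),x')$, which $s$ records. For selected states this uses (R2).

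For Maximizer, $h(u_k)\ge0$. If the slope is at most $0$, then $h(c)\ge0$ for
all $c\le u_k$. Otherwise $d\le u_k$, and $d\le d^u_j$ for all $j>k$. By
\eqref{eq:bounds} the upper bound never drops below $d$. So $c\ge u_*\ge d$ and
$h(c)\ge0$.

For Minimizer, $h(l_k)\le0$. If the slope is at most $0$, then $h(c)\le0$ for
all $c\ge l_k$. Otherwise $d\ge l_k$, and $d\ge d^l_j$ for all $j>k$. By
\eqref{eq:bounds} we get $c\le l_*\le d$ and $h(c)\le0$.
\end{proof}

\begin{lemma}\label{lem:sound}
For all $k$, we have $E_k^{l_k}\le V\le E_k^{u_k}$.
\end{lemma}

\begin{proof}
Outside $\unk$, every estimate equals $V$. For $s\in\unk$ and any $c$, Step~3
gives
\begin{equation}\label{eq:either}
  E_{k+1}^c(s)\in\bigl\{E_k^c(s),\ E_k^c(x_k(s))\bigr\}.
\end{equation}

\para{Upper bound.}
Let $\hat s$ maximize $V$ on $\unk$, and fix $c=\max(V(\hat s),u_*)$. Since
$\stay^k\ge0$, it suffices to prove by induction that
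\[
  V\le E_k^c \qquad\text{and}\qquad c\le u_k .
\]
Both hold for $k=0$, as $E_0^c=c$ on $\unk$ and $u_0=1$. Assume them for $k$,
and let $s\in\unk$. If Minimizer owns $s$, then
$V(s)\le V(x_k(s))\le E_k^c(x_k(s))$. If Maximizer owns $s$, then
\[
  V(s)\le\max_{x\in R_k(s)}V(x)\le\max_{x\in R_k(s)}E_k^c(x)=E_k^c(x_k(s)).
\]
The first inequality is Lemma~\ref{lem:exit} if $s$ is selected, and the Bellman
equation otherwise. The equality is Lemma~\ref{lem:stable}. By
\eqref{eq:either}, $V\le E_{k+1}^c$.

The inequality $c\le u_{k+1}$ is immediate if $c=u_*$ or if the bounds are kept.
Otherwise
\[
  c=V(\hat s)\le\reach^{k+1}(\hat s)+c\cdot\stay^{k+1}(\hat s),
\]
so $c\le\rho(\hat s)$, and \eqref{eq:bounds} gives
$u_{k+1}\ge\min(u_k,\rho(\hat s))\ge c$.

\para{Lower bound.}
Let $\check s$ minimize $V$ on $\unk$, and fix $c=\min(V(\check s),l_*)$. We
show that $E_k^c\le V$ and $l_k\le c$. Again both hold for $k=0$; assume them
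for $k$. A Maximizer state has $V(s)\ge V(x_k(s))\ge E_k^c(x_k(s))$. A Minimizer
state is never selected, so Lemma~\ref{lem:stable} gives
\[
  V(s)=\min_{x\in R_k(s)}V(x)\ge\min_{x\in R_k(s)}E_k^c(x)=E_k^c(x_k(s)).
\]
By \eqref{eq:either}, $E_{k+1}^c\le V$. If $c=l_*$ or the bounds are kept, then
$l_{k+1}\le c$. Otherwise $c=V(\check s)\ge E_{k+1}^c(\check s)$, so
$\rho(\check s)\le c$ and $l_{k+1}\le\max(l_k,\rho(\check s))\le c$.
\end{proof}

\subsection{Decay of the staying probability}

Termination needs only a graph property of the proposals. Its core, that every
EC is left by a best exit, is the observation in~\cite[Lemma~4.6]{AKW}.

\begin{lemma}\label{lem:escape}
For every $k$ and every nonempty $X\subseteq\unk$, there is $s\in X$ such that
\begin{enumerate}
\item[\textup{(i)}] every move at $s$ leaves $X$, or
\item[\textup{(ii)}] $s\in D$ and $x_k(s)$ leaves $X$.
\end{enumerate}
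\end{lemma}

\begin{proof}
Suppose not. Then we can pick at each $s\in X$ a move that does not leave $X$,
taking $x_k(s)$ whenever $s\in D$. Let $T$ be a bottom strongly connected
component of the resulting graph on $X$. The moves picked in $T$ do not leave
$T$, and $T$ is an EC.

Let $M$ be a smallest EC that is visited in iteration $k$ and contains $T$. One
exists because all MECs of $\unk$ are visited. As $M$ has an exit, its visit
deletes at least one state. If it deleted no state of $T$, then $T$ would lie in
a smaller visited EC. So some $s\in T$ is selected in $M$. This is a Maximizer
state in an EC, so $s\in D$ and the move picked at $s$ is $x_k(s)$. But $x_k(s)$
leaves $M\supseteq T$, a contradiction.
\end{proof}

Let $n=|\unk|$, let $p$ be the least positive transition probability, and put
$\mu_k=\max_{s}\stay^k(s)$.

\begin{lemma}\label{lem:decay}
For all $k$, we have $\mu_{k+n}\le(1-p^n)\,\mu_k$.
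\end{lemma}

\begin{proof}
By (R1), for all $i$ and $s\in\unk$,
\begin{equation}\label{eq:stay}
  \stay^{i+1}(s)=
  \begin{cases}
    \min\bigl(\stay^i(s),\ \stay^i(x_i(s))\bigr)&\text{if }s\in D,\\
    \stay^i(x_i(s))&\text{otherwise.}
  \end{cases}
\end{equation}
In particular, $(\mu_i)$ is non-increasing. For $j\ge0$ let
\[
  X_j=\bigl\{s\in S:\ \stay^i(s)>(1-p^j)\mu_k\text{ for some }i\ge k+j\bigr\}.
\]
Then $\unk\supseteq X_0\supseteq X_1\supseteq\cdots$. It suffices to show that
$X_{j+1}\ne X_j$ whenever $X_j\neq\emptyset$, since then $X_n=\emptyset$.

A move $x$ that leaves $X_j$ does so with probability at least $p$. Hence
\begin{equation}\label{eq:gain}
  \stay^i(x)\le p\,(1-p^j)\mu_k+(1-p)\mu_k=(1-p^{j+1})\mu_k
  \qquad\text{for all }i\ge k+j .
\end{equation}
Let $s\in X_j$ be given by Lemma~\ref{lem:escape} for iteration $k+j$. In
case~(i), \eqref{eq:stay} and \eqref{eq:gain} give
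$\stay^{i+1}(s)\le(1-p^{j+1})\mu_k$ for every $i\ge k+j$. In case~(ii), they
give this for $i=k+j$, and it persists because the staying probability of a
state in $D$ never rises. In both cases $s\notin X_{j+1}$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For every SG, every $\eps>0$, every set $D$ as above and every way of breaking
ties, the repaired algorithm terminates, and its output satisfies
\[
  |V'(s)-V(s)|\le\eps\qquad\text{for all }s\in S.
\]
If $\eps<1$, it performs at most $n\lceil p^{-n}\ln(1/\eps)\rceil$ iterations.
\end{theorem}

\begin{proof}
\textbf{Correctness.}
By Lemma~\ref{lem:sound}, $V(s)$ lies in $[E_k^{l_k}(s),E_k^{u_k}(s)]$, an
interval of length $\stay^k(s)(u_k-l_k)$. When the algorithm stops, this length
is below $2\eps$, and $V'(s)$ is the midpoint.

\para{Termination.}
Since $u_k-l_k\le1$, Lemma~\ref{lem:decay} shows that after $nN$ iterations
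every such length is at most $(1-p^n)^N\le e^{-Np^n}$. This is below $2\eps$ for
every positive integer $N\ge p^{-n}\ln(1/\eps)$.
\end{proof}

Without ECs no repair is needed, and we recover~\cite[Theorem~3.6]{AKW}.

\begin{corollary}
On an SG with no EC inside $\unk$, the basic algorithm of~\cite{AKW}, which has
neither best exits nor delays, satisfies the conclusions of
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Take $D=\emptyset$. No state is selected or delayed, so the two algorithms
coincide.
\end{proof}

\begin{remark}
The proof never uses the condition in Step~5 that no state was delayed. The
bounds may be updated in any chosen iterations in which $\stay^{k+1}<1$ on
$\unk$. The proof is also unaffected if further numbers enter the maximum that
defines $d^u_{k+1}$ or the minimum that defines $d^l_{k+1}$. It therefore covers
the reading of~\cite[Equation~(3.5)]{AKW} in which the states of both players
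contribute to both safeguards.
\end{remark}

\section{Conclusion}\label{sec:conc}

SVI with best exits and delays, as printed in~\cite{AKW}, does not satisfy its
main theorem, but two local changes make that theorem true on all finite
turn-based stochastic games. The changes also separate the two halves of the
proof. Correctness holds for any delay rule once the decision values protect
every comparison that justifies a proposal. Termination holds for any choice of
exits once every EC is left and the delays keep the staying probabilities in $D$
from rising. We have not evaluated how the changes affect performance in
practice.

\begin{thebibliography}{KKKW18}

\bibitem[AKW]{AKW}
M.~Azeem, J.~K\v{r}et\'insk\'y, and M.~Weininger.
Sound value iteration for simple stochastic games.
arXiv:2411.11549, first posted 2024. Numbered references are to the extended
version that follows the conference paper in \emph{GandALF 2025}, EPTCS 428,
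pages 29--44.

\bibitem[BCC$^+$14]{BCC14}
T.~Br\'azdil, K.~Chatterjee, M.~Chmel\'ik, V.~Forejt, J.~K\v{r}et\'insk\'y,
M.~Kwiatkowska, D.~Parker, and M.~Ujma.
Verification of Markov decision processes using learning algorithms.
In \emph{ATVA}, 2014.

\bibitem[CH08]{CH08}
K.~Chatterjee and T.~A. Henzinger.
Value iteration.
In \emph{25 Years of Model Checking}, LNCS 5000, pages 107--138, 2008.

\bibitem[Con92]{Con92}
A.~Condon.
The complexity of stochastic games.
\emph{Information and Computation}, 96(2):203--224, 1992.

\bibitem[HM18]{HM18}
S.~Haddad and B.~Monmege.
Interval iteration algorithm for MDPs and IMDPs.
\emph{Theoretical Computer Science}, 735:111--131, 2018.

\bibitem[KKKW18]{KKKW18}
E.~Kelmendi, J.~Kr\"amer, J.~K\v{r}et\'insk\'y, and M.~Weininger.
Value iteration for simple stochastic games: Stopping criterion and learning
algorithm. In \emph{CAV}, 2018. arXiv:1804.04901.

\bibitem[PTH25]{PTH25}
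K.~Phalakarn, Y.~C. Tsai, and I.~Hasuo.
Widest path games and maximality inheritance in bounded value iteration for
stochastic games. arXiv:2508.06088, 2025.

\bibitem[QK18]{QK18}
T.~Quatmann and J.-P. Katoen.
Sound value iteration.
In \emph{CAV}, 2018. arXiv:1804.05001.

\end{thebibliography}
\end{document}
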